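\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hel}{\mathsf{h}}
\DeclareMathOperator{\var}{\mathsf{Var}}

\title{Minimax rates and exact robustness for sequential regression and Riesz learning in causal mediation analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debiased estimators of mediational and longitudinal effects are built from $K$ sequential regressions and $K$ Riesz representers. Existing theory gives sufficient conditions on the fits of these $2K$ functions. We determine which of them have to be learnable, and how well. The answer is a graph on the $2K$ functions: a path, plus extra edges at each regression that drops earlier variables. For arbitrary libraries of candidate functions, we prove that a single estimator attains, at every distribution with overlap, an error governed by the worst edge of this graph. We also prove a lower bound that matches up to logarithms in the worst case over libraries. If the functions that can be learned polynomially faster than $n^{-1/4}$ form a vertex cover, then $\sqrt n$-consistency is possible with no model for the others and without knowledge of the cover, and efficiency requires no product-rate condition. If the correctly modeled functions do not form a vertex cover, every estimator can fail to be uniformly consistent, even when each model contains two functions. In particular, models for the regressions and representers can deliver only $K+1$ of the $2^K$ patterns of sequential double robustness. The optimal estimator comes from a duality argument, and we do not give an efficient algorithm for it.
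\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Prior literature}

Mediation analysis asks how much of the effect of an exposure is carried by intermediate variables. When those variables are continuous or numerous, the identification formulas involve conditional densities that are hard to estimate. \citet{liu2024} avoid these densities. They express the effects of six mediation frameworks through two functionals, $\psi^N$ and $\psi^R$. Each is computed by backward regressions $\theta_K,\dots,\theta_1$ and corrected with Riesz representers $\alpha_1,\dots,\alpha_K$, which are learned forwards from their own loss functions. Such recursive schemes were studied by \citet{cnss2022} and remain under development \citep{balkus2026,rutgers2026}.

\citet{liu2024} show that their estimator is efficient when a sum of products of nuisance errors is $o_\P(n^{-1/2})$, and consistent when at each stage either the fitted regression or the fitted representer is consistent. They call the second property sequential double robustness. They also point out a difficulty: their fit of $\alpha_k$ relies on a consistent fit of $\alpha_{k-1}$. Both results are conditions on fitted functions. They leave open which of the $2K$ functions need a good model, how good it must be, and whether the difficulty belongs to the algorithm or to the problem.

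Three lines of work bear on these questions. The first constructs multiply robust estimators for mediation \citep{tchetgen2012,zhou2022} and for longitudinal data \citep{molina2017,luedtke2017,rotnitzky2017}. Some of these estimators are consistent under $2^K$ patterns of correct specification. The patterns refer to the treatment probability at each time, and not to the cumulative weights that Riesz learning targets.

The second line concerns optimal rates, mainly for $K=1$. The product of the two nuisance errors is optimal when the analyst holds nothing but two pilot estimates \citep{balakrishnan2023,jin2024}. Access to the function classes permits more. A small class for the regression alone \citep{hirshberg2021} or a sparse propensity model alone \citep{wang2024} can give the $\sqrt n$ rate, and \citet{gu2026} improve on the product bound for black-box classes by separating approximation error from estimation error. \citet{viviano2021} extend balancing to sequences of linear regressions.

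The third line shows that a small correct class of value functions need not make offline reinforcement learning sample efficient \citep{foster2022,jia2024}. To our knowledge, none of this work gives the optimal error as a function of all $2K$ models, or characterizes the sets of models whose correctness suffices.

\subsection{Our contribution}

We give such a characterization. To each sequential regression functional we attach a graph whose edges join a representer to a regression. Theorem~\ref{thm:upper} is an oracle inequality in which the second-order error is a maximum over the edges. Theorem~\ref{thm:lower} shows that the contribution of every edge is unavoidable. The lower bound covers the mediation functional with any number of ordered mediators, the longitudinal g-formula, and $\psi^R$ in the non-parametric model for the augmented data.

The resulting criterion is that the well-modeled functions must form a vertex cover. Thus the difficulty noted by \citet{liu2024} belongs to the problem: no algorithm can turn one correct model per stage into consistency in general. Their algorithm also leaves some robustness unused. For $\psi^N$, both the propensity score and the outcome regression may be arbitrary if the other four functions are well modeled. For $\psi^R$, leaving the corresponding pair $(\alpha_1,\theta_3)$ unrestricted can rule out uniform consistency, because the third regression drops the intermediate confounder.

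The upper bound rests on applying the von Mises expansion along a chain of Bayesian forecasters, each of whom knows more about the nuisance functions than the previous one. Its ingredients are the online one-step estimator \citep{vdl2014}, the information bound for Bayes prediction \citep{yang1999}, the passage from Bayesian to worst-case guarantees \citep{bubeck2015}, and the chaining of mutual information \citep{asadi2018}. The lower bound hides a variable in a rich covariate, in the manner of \citet{robins1997}.

In \S\ref{sec:general} we define the functionals and their graphs. In \S\ref{sec:theory} we state the two main theorems. In \S\ref{sec:conseq} we derive their consequences for robustness and efficiency, and in \S\ref{sec:disc} we discuss limitations. Proofs are in the appendices.

\section{General sequential regression functionals}\label{sec:general}

Let $X_1,\dots,X_n$ be independent copies of $X\sim\P$, with empirical distribution $\P_n$. All spaces are standard Borel. A \emph{design} with $K$ stages consists of an outcome $Y$ and, for $k=1,\dots,K$, an indicator $D_k$ and two variables $H_k,H_k^*$ with values in a common space. All are known functions of $X$. Stage $k$ regresses on $H_k$ among the units with $D_k=1$ and evaluates the result at $H_k^*$. With the conventions $H^*_{K+1}=Y$ and $\theta_{K+1}(y)=y$, define
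\[
\theta_k(h)=\E\{\theta_{k+1}(H_{k+1}^*)\mid D_k=1,H_k=h\},\qquad \psi(\P)=\E\{\theta_1(H_1^*)\}.
\]
Let $D_0=1$, let $H_0$ be constant, and define the finite measures
\[
\mu_k=\P(D_k=1,H_k\in\cdot\,),\qquad \mu_k^*=\P(D_{k-1}=1,H_k^*\in\cdot\,).
\]

\begin{assumption}[Bounded outcome and overlap]\label{ass:overlap}
We have $|Y|\le1$ and $B^{-1}\mu_k\le\mu_k^*\le B\mu_k$ for $k=1,\dots,K$.
\end{assumption}

The model $\mathcal P$ consists of all distributions that satisfy Assumption~\ref{ass:overlap} for a given $B\ge1$ and are dominated by a given probability measure $\lambda$. It is convex. We call $r_k=d\mu_k^*/d\mu_k$ the \emph{stagewise ratio}. The Riesz representers are defined by $\alpha_0=1$ and
\[
\E\{D_k\alpha_k(H_k)f(H_k)\}=\E\{D_{k-1}\alpha_{k-1}(H_{k-1})f(H_k^*)\}\quad\text{for all bounded }f.
\]
They satisfy $B^{-k}\le\alpha_k\le B^k$. With $\eta=(\alpha_k,\theta_k)_{k=1}^K$, the uncentered efficient influence function is
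\[
\bar\varphi(X;\eta)=\theta_1(H_1^*)+\sum_{k=1}^KD_k\alpha_k(H_k)\{\theta_{k+1}(H_{k+1}^*)-\theta_k(H_k)\}.
\]
The representers of \citet{liu2024} are the products $D_k\alpha_k(H_k)$. We use four examples, in each of which $W$ denotes baseline covariates.

\begin{description}
\item[Natural design.] Here $X=(W,A,M_1,\dots,M_{K-1},Y)$ with $A$ binary, $D_k=\one(A=e_k)$, and $H_k=H_k^*=(W,M_1,\dots,M_{k-1})$. This gives the generalized mediation functional of \citet{zhou2022}. For $K=3$ and $(M_1,M_2)=(Z,M)$ it gives $\psi^N(e_3,e_2,e_1)$. Overlap holds if $\P(A=1\mid H_K)$ is bounded away from $0$ and $1$. Stages with $e_k=e_{k+1}$ can be merged, so the essential case is that of alternating $e_k$.

\item[Randomized design.] Here $X=(W,A,Z,Z^\pi,M,Y)$, $K=4$, and $D_k=\one(A=e_k)$. The variables $H_1,\dots,H_4$ are $W$, $(W,Z)$, $(W,M)$ and $(W,Z,M)$. We have $H_k^*=H_k$, except that $H_4^*=(W,Z^\pi,M)$. This gives $\psi^R(e_4,e_3,e_2,e_1)$. As in the theory of \citet{liu2024}, the auxiliary copy $Z^\pi$ of $Z$ is treated as observed.

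\item[Longitudinal design.] Here $X=(W,A_1,M_1,\dots,M_{K-1},A_K,Y)$ with binary treatments, $D_k=A_1\cdots A_k$, and $H_k=H_k^*$ is as in the natural design. This gives the g-formula for sustained treatment.

\item[Multi-sample design.] Here $X=(W,A,M_1,\dots,M_{K-1},Y)$ with $A\in\{0,\dots,K\}$ and $D_k=\one(A=k)$, so each transition has its own sample. We take $H_k^*=H_k$ and $H_1=W$. For each $k\ge2$, $H_k$ is either $(H_{k-1},M_{k-1})$ or $(W,M_{k-1})$. The second choice is the one made in off-policy evaluation for Markov decision processes.
\end{description}

\begin{definition}[Conflict graph]
Stage $k$ \emph{retains} if $H_{k-1}=\varpi_k(H_k^*)$ for a known map $\varpi_k$, and \emph{forgets} otherwise. The \emph{conflict graph} has the $2K$ nuisance functions as vertices. It joins $\alpha_i$ to $\theta_j$, written $(i,j)\in\mathcal E$, if
\[
i\in\{j-1,j\},\qquad\text{or}\qquad i\le j\text{ and stage }j\text{ forgets}.
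\]
A \emph{vertex cover} is a set of vertices that meets every edge.
\end{definition}

Every stage of the natural and longitudinal designs retains, so their graph is the path
\[
\theta_1\text{ --- }\alpha_1\text{ --- }\theta_2\text{ --- }\alpha_2\text{ --- }\cdots\text{ --- }\theta_K\text{ --- }\alpha_K.
\]
Stage 3 of the randomized design forgets $Z$, which adds one edge, between $\alpha_1$ and $\theta_3$. In the Markov case of the multi-sample design, all pairs $i\le j$ are edges.

\section{Minimax theory}\label{sec:theory}

We describe the analyst's model for a nuisance function by a \emph{library}: an increasing sequence of non-empty sets of functions, of which the $m$-th has at most $2^m$ elements. Examples are the neural networks that can be stored in $m$ bits, or nets of a given function class. Let $(\mathcal A_{k,m})_{m\ge1}$ and $(\Theta_{k,m})_{m\ge1}$ be the libraries for $\alpha_k$ and $\theta_k$. Their approximation errors at $\P$ are
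\[
a_k(m)=\min_{f\in\mathcal A_{k,m}}\|\alpha_k-f\|_{L^2(\mu_k)},\qquad b_k(m)=\min_{f\in\Theta_{k,m}}\|\theta_k-f\|_{L^2(\mu_k)}.
\]
These errors are unknown and need not tend to zero. They concern only the true nuisance functions. We do not assume that a library contains the regression of a fitted pseudo-outcome. Define
\begin{align}
R_n(a,b)&=\max_{(i,j)\in\mathcal E}\ \max_{1\le m\le n}\Big\{a_i(m)\wedge\sqrt{m/n}\Big\}\Big\{b_j(m)\wedge\sqrt{m/n}\Big\},\label{eq:rate}\\
\varepsilon_n(a,b)&=\sum_{m\in\{1,2,4,\dots\},\ m\le n}\min\Big[\sqrt{m/n},\ \max_k\{a_k(m)\vee b_k(m)\}\Big].\notag
\end{align}
Note that $\varepsilon_n\le4$ always.

\begin{theorem}[Oracle inequality]\label{thm:upper}
Fix any design, any libraries, and $n\ge2$. There are estimators $\hat\psi$ and $\hat v$ such that, for every $\P\in\mathcal P$,
\begin{align*}
\E\big|\hat\psi-\P_n\bar\varphi(\cdot\,;\eta)\big|&\le C\left\{(\log n)^KR_n(a,b)+\frac{\varepsilon_n(a,b)}{\sqrt n}+\frac{(\log n)^{K+1}}{n}\right\},\\
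\E\big|\hat v-\P_n\bar\varphi^2(\cdot\,;\eta)\big|&\le C\left\{\varepsilon_n(a,b)+\frac{\log n}{\sqrt n}\right\}.
\end{align*}
Here $\eta$, $a$ and $b$ are evaluated at $\P$, and $C$ depends only on $K$ and $B$. In particular, after enlarging $C$,
\[
\E|\hat\psi-\psi(\P)|\le C\{n^{-1/2}+(\log n)^KR_n(a,b)\}.
\]
\end{theorem}

The quantity $\max_{m\le n}\{b_j(m)\wedge\sqrt{m/n}\}$ is the usual balance of approximation and estimation error for learning $\theta_j$ from its true pseudo-outcome. The standard analysis multiplies two such rates. Because errors pass forwards through the representers and backwards through the regressions, it does so for every pair $i\le j$. Expression \eqref{eq:rate} improves on this in two ways. Only edges of the conflict graph appear, and both factors are evaluated at the same $m$. The next theorem shows that no further improvement by a power of $n$ is possible in general.

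\begin{theorem}[Minimax lower bound]\label{thm:lower}
Consider the natural design with alternating $e_k$, the randomized design for $\psi^R(0,0,1,0)$, the longitudinal design, or any multi-sample design. There are constants $B_0$ and $c>0$, depending only on $K$, with the following property. For any $n$ and any non-negative, non-increasing sequences $\bar a_k(m)$ and $\bar b_k(m)$, there are libraries and a finite set $\mathcal P_0$ of distributions such that:
\begin{enumerate}[(i)]
\item every $\P\in\mathcal P_0$ satisfies Assumption~\ref{ass:overlap} with $B=B_0$, and has $a_k\le\bar a_k$ and $b_k\le\bar b_k$ for all $k$;
\item every estimator $\tilde\psi$ satisfies
\[
\max_{\P\in\mathcal P_0}\E|\tilde\psi-\psi(\P)|\ge c\{n^{-1/2}+R_n(\bar a,\bar b)\}.
\]
\end{enumerate}
One can take $W$ uniform on $[0,1]$ and all other variables finite-valued.
\end{theorem}

\begin{remark}\label{rem:R}
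Among the instances of $\psi^R$ used by \citet{liu2024}, $\psi^R(0,0,1,0)$ is the only one whose first two stages do not merge. It enters the effect along $A\to Z\to M\to Y$. Our lower bound for it holds in the non-parametric model for $(W,A,Z,Z^\pi,M,Y)$, in which their efficiency bound is stated. We claim no lower bound in the smaller model that imposes the defining restrictions on $Z^\pi$. Theorem~\ref{thm:upper} holds in both.
\end{remark}

\section{Robustness and sampling distribution of the estimator}\label{sec:conseq}

Say that a nuisance function has \emph{exponent} $s$ if its approximation error is at most $C_0m^{-s}$ for all $m$, where $C_0>0$ is fixed. The corresponding learning rate is $n^{-s/(1+2s)}$, which is faster than $n^{-1/4}$ exactly when $s>1/2$.

\begin{coro}[Exact robustness]\label{cor:robust}\leavevmode
\begin{enumerate}[(i)]
\item Fix $s>1/2$. In any design, $\E|\hat\psi-\psi(\P)|=O(n^{-1/2})$ uniformly over all $\P\in\mathcal P$ at which the nuisance functions with exponent $s$ form a vertex cover.
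\item In each design of Theorem~\ref{thm:lower}, let $\mathcal C$ be a set of nuisance functions that is not a vertex cover. There are models for the members of $\mathcal C$, each with at most two elements and not depending on $n$, such that the minimax risk over the distributions that satisfy these models and Assumption~\ref{ass:overlap} with $B=B_0$ is at least $c>0$ for all $n$.
\end{enumerate}
\end{coro}

In part (i), the functions outside the cover are arbitrary, and the same estimator serves for all covers. Now consider the $2^K$ sets that contain one of $\alpha_k,\theta_k$ for each $k$. The edge between $\alpha_{k-1}$ and $\theta_k$ rules out those that contain $\theta_{k-1}$ and $\alpha_k$. The remaining sets are
\[
\{\alpha_1,\dots,\alpha_k,\theta_{k+1},\dots,\theta_K\},\qquad k=0,\dots,K,
\]
and these are covers in every design. So exactly 4 of the 8 patterns are attainable for $\psi^N(0,1,0)$, and 5 of the 16 for $\psi^R(0,0,1,0)$ in the model of Remark~\ref{rem:R}. This does not contradict the double robustness result of \citet{liu2024}. It shows that in the other patterns no algorithm can be guaranteed to produce the fits which that result assumes.

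\begin{remark}
For $\psi^N(0,1,0)$ there is a fifth minimal cover, $\{\theta_1,\theta_2,\alpha_2,\alpha_3\}$. Fitting forwards and backwards does not exploit it. Let $W$ be uniform on $\{-1,1\}$, let $\P(A=0\mid W)=1/2+W/4$ and $Y=W$, and let $Z$ and $M$ be independent noise, so that $\psi=0$. Use the incorrect models $\alpha_1\equiv2$ and $\theta_3\equiv0$, and saturated models for the rest. The fitted regressions are all zero. The fitted $\alpha_2$ and $\alpha_3$ converge to $2\P(A=0\mid W)/\P(A=1\mid W)$ and $2$. The one-step estimator therefore converges to $2\E\{(1-A)Y\}=1/2$.
\end{remark}

\begin{coro}[Efficiency and rates]\label{cor:eff}\leavevmode
\begin{enumerate}[(i)]
\item Suppose that at $\P\in\mathcal P$ the nuisance functions with exponent $s>1/2$ form a vertex cover, and that the other approximation errors tend to zero at any rate. Then
\[
\hat\psi=\P_n\bar\varphi(\cdot\,;\eta)+o_\P(n^{-1/2}),\qquad \sqrt n(\hat\psi-\psi)\rightsquigarrow N\big(0,\var\{\bar\varphi(X;\eta)\}\big),
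\]
and $\hat v-\hat\psi^2$ is consistent for the variance.
\item Assign a positive exponent to each nuisance function. For an edge whose endpoints have exponents $s\le t$, put
\[
\gamma(s,t)=\min\left\{\frac{2t}{1+2t},\ \frac{s+t}{1+2s}\right\},
\]
and let $\gamma$ be the minimum over all edges. In the designs of Theorem~\ref{thm:lower} with $B\ge B_0$, the minimax risk in the worst case over libraries is $n^{-\min(1/2,\gamma)}$ up to logarithmic factors.
\end{enumerate}
\end{coro}

The product of two learning rates is $o(n^{-1/2})$ when $st>1/4$. By comparison, $\gamma(s,t)>1/2$ as soon as $\max(s,t)>1/2$, and this is needed only along edges.

Full sequential double robustness can be recovered by modeling different functions. At a retaining stage, $\alpha_k=r_k\cdot(\alpha_{k-1}\circ\varpi_k)$. In the natural design, $r_1=1/\P(A=e_1\mid W)$ and $r_k=\P(A=e_{k-1}\mid H_k)/\P(A=e_k\mid H_k)$ for $k\ge2$. This is the Bayes-rule parameterization that \citet{liu2024} replace by Riesz learning.

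\begin{proposition}[Sequential double robustness at the $\sqrt n$ rate]\label{prop:sdr}
Suppose that every stage retains, and that libraries are given for $r_k$ in place of $\alpha_k$, with approximation errors $a_k$. Then Theorem~\ref{thm:upper} holds with $\mathcal E=\{(k,k):1\le k\le K\}$. In particular, one estimator is $\sqrt n$-consistent whenever, for each $k$, either $r_k$ or $\theta_k$ has exponent greater than $1/2$.
\end{proposition}

Consistency under these $2^K$ patterns is the property studied by \citet{luedtke2017} and \citet{rotnitzky2017}. Proposition~\ref{prop:sdr} gives the $\sqrt n$ rate under all of them, for general libraries and with no condition on the misspecified functions beyond overlap and boundedness.

\section{Discussion}\label{sec:disc}

For the designs considered, the conflict graph determines which sets of correct nuisance models suffice, and \eqref{eq:rate} determines how their quality translates into error. These results suggest modeling the stagewise ratios wherever the history is retained. They also single out the regressions that drop variables, since each of these conflicts with every earlier representer.

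There are four main limitations. First, Theorem~\ref{thm:upper} proves that an estimator exists, and finding one that runs in polynomial time given standard learners is open. Second, the bounds differ by a factor $(\log n)^K$ in the second-order term, so we do not settle the $\sqrt n$ rate at exponent exactly $1/2$. Third, the lower bound is a worst case over libraries. Special structure, such as H\"older smoothness, can allow faster rates \citep{robins2008}. Fourth, Assumption~\ref{ass:overlap} is stronger than an upper bound on the representers, and we have treated $K$ as fixed.

\begin{thebibliography}{99}\small

\bibitem[Asadi et~al.(2018)]{asadi2018}
A.~R. Asadi, E.~Abbe, and S.~Verd\'u. Chaining mutual information and tightening generalization bounds. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Balakrishnan et~al.(2023)]{balakrishnan2023}
S.~Balakrishnan, E.~H. Kennedy, and L.~Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

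\bibitem[Balkus et~al.(2026)]{balkus2026}
S.~V. Balkus, C.~Testa, and N.~S. Hejazi. A Riesz representer perspective on targeted learning. arXiv:2604.21721, 2026.

\bibitem[Bubeck et~al.(2015)]{bubeck2015}
S.~Bubeck, O.~Dekel, T.~Koren, and Y.~Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In \emph{Conference on Learning Theory}, 2015.

\bibitem[Chernozhukov et~al.(2022)]{cnss2022}
V.~Chernozhukov, W.~Newey, R.~Singh, and V.~Syrgkanis. Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887, 2022.

\bibitem[Foster et~al.(2022)]{foster2022}
D.~J. Foster, A.~Krishnamurthy, D.~Simchi-Levi, and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. In \emph{Conference on Learning Theory}, 2022.

\bibitem[Gu et~al.(2026)]{gu2026}
Y.~Gu, Q.~Yin, T.~Cai, and J.~Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. Preprint, 2026.

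\bibitem[Hirshberg and Wager(2021)]{hirshberg2021}
D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Annals of Statistics}, 49:3206--3227, 2021.

\bibitem[Jia et~al.(2024)]{jia2024}
Z.~Jia, A.~Rakhlin, A.~Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. In \emph{Conference on Learning Theory}, 2024.

\bibitem[Jin and Syrgkanis(2024)]{jin2024}
J.~Jin and V.~Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264, 2024.

\bibitem[Liu et~al.(2024)]{liu2024}
R.~Liu, N.~T. Williams, K.~E. Rudolph, and I.~D\'iaz. General targeted machine learning for modern causal mediation analysis. arXiv:2408.14620, 2024.

\bibitem[Luedtke et~al.(2017)]{luedtke2017}
A.~R. Luedtke, O.~Sofrygin, M.~J. van~der Laan, and M.~Carone. Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459, 2017.

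\bibitem[Miles(2023)]{miles2023}
C.~H. Miles. On the causal interpretation of randomised interventional indirect effects. \emph{Journal of the Royal Statistical Society, Series B}, 85:1154--1172, 2023.

\bibitem[Molina et~al.(2017)]{molina2017}
J.~Molina, A.~Rotnitzky, M.~Sued, and J.~M. Robins. Multiple robustness in factorized likelihood models. \emph{Biometrika}, 104:561--581, 2017.

\bibitem[Robins and Ritov(1997)]{robins1997}
J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16:285--319, 1997.

\bibitem[Robins et~al.(2008)]{robins2008}
J.~Robins, L.~Li, E.~Tchetgen, and A.~van~der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, pages 335--421, 2008.

\bibitem[Rotnitzky et~al.(2017)]{rotnitzky2017}
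A.~Rotnitzky, J.~Robins, and L.~Babino. On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582, 2017.

\bibitem[Rutgers and Singh(2026)]{rutgers2026}
W.~Rutgers and R.~Singh. Generated outcomes as generated regressors: Equivalences in recursive causal estimation. arXiv:2606.29009, 2026.

\bibitem[Tchetgen~Tchetgen and Shpitser(2012)]{tchetgen2012}
E.~J. Tchetgen~Tchetgen and I.~Shpitser. Semiparametric theory for causal mediation analysis: Efficiency bounds, multiple robustness and sensitivity analysis. \emph{Annals of Statistics}, 40:1816--1845, 2012.

\bibitem[van~der Laan and Lendle(2014)]{vdl2014}
M.~J. van~der Laan and S.~D. Lendle. Online targeted learning. U.C. Berkeley Division of Biostatistics working paper, 2014.

\bibitem[Viviano and Bradic(2021)]{viviano2021}
D.~Viviano and J.~Bradic. Dynamic covariate balancing: Estimating treatment effects over time. arXiv:2103.01280, 2021.

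\bibitem[Wang and Shah(2024)]{wang2024}
Y.~Wang and R.~D. Shah. Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \emph{Annals of Statistics}, 52:1978--2003, 2024.

\bibitem[Yang and Barron(1999)]{yang1999}
Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27:1564--1599, 1999.

\bibitem[Zhou(2022)]{zhou2022}
X.~Zhou. Semiparametric estimation for causal mediation analysis with multiple causally ordered mediators. \emph{Journal of the Royal Statistical Society, Series B}, 84:794--821, 2022.

\end{thebibliography}

\appendix

\section{Auxiliary results}

Throughout, $C$, $c$ and the constants in $\lesssim$ depend only on $K$ and $B$. We write $\hel^2(\P,\Q)=\int(\sqrt{d\P}-\sqrt{d\Q})^2$, also for finite measures. Define the backward and forward operators
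\begin{align*}
(S_kf)(h)&=\E\{f(H_{k+1}^*)\mid D_k=1,H_k=h\},\\
(T_kf)(h)&=r_k(h)\,\E\{f(H_{k-1})\mid D_{k-1}=1,H_k^*=h\},
\end{align*}
so that $\theta_k=S_k\theta_{k+1}$ and $\alpha_k=T_k\alpha_{k-1}$. Objects without a superscript are evaluated at $\P$. By Jensen's inequality and Assumption~\ref{ass:overlap}, for $p\in\{1,2\}$ the operators $S_k:L^p(\mu_{k+1})\to L^p(\mu_k)$, $k<K$, and $T_k:L^p(\mu_{k-1})\to L^p(\mu_k)$ have norm at most $B$. If stage $k$ retains, then
\begin{equation}\label{eq:retain}
T_kf=r_k\cdot(f\circ\varpi_k),\qquad \int(f\circ\varpi_k)^2\,d\mu_k\le B\int f^2\,d\mu_{k-1}.
\end{equation}

\begin{lemma}\label{lem:vm}
Let $\P,\Q\in\mathcal P$ with $\P\ll\Q$, and put $\rho_k=T_k\alpha_{k-1}^\Q-\alpha_k^\Q$. Then $|\rho_k|\le B^k$, and:
\begin{enumerate}[(i)]
\item $\displaystyle\E_\P\bar\varphi(X;\eta^\Q)-\psi(\P)=\sum_{k=1}^K\int\rho_k\,(\theta_k^\Q-\theta_k)\,d\mu_k$;
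\item $\rho_k=T_k(\alpha_{k-1}^\Q-\alpha_{k-1})-(\alpha_k^\Q-\alpha_k)$, and $\rho_k=(r_k-r_k^\Q)(\alpha_{k-1}^\Q\circ\varpi_k)$ if stage $k$ retains;
\item each of $\rho_k$, $r_k^\Q-r_k$, $\alpha_k^\Q-\alpha_k$ and $\theta_k^\Q-\theta_k$ has $L^2(\mu_k)$ norm $\lesssim\hel(\P,\Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\bar\varphi$ is evaluated with the representers of $\Q$ and the regressions of $\P$, its $\P$-mean is $\psi(\P)$. Adding $f$ to the $k$-th regression changes this mean by
\[
\E_\P\{D_{k-1}\alpha_{k-1}^\Q(H_{k-1})f(H_k^*)-D_k\alpha_k^\Q(H_k)f(H_k)\}=\int\rho_kf\,d\mu_k.
\]
This proves (i). Part (ii) follows from the recursion for $\alpha_k$ and from \eqref{eq:retain}.

For (iii), fix a function $0\le g(X)\le C$ and $H\in\{H_k,H_k^*\}$. Suppose that the images of $g\,d\P$ and $g\,d\Q$ under $H$ are $f\mu_k$ and $f'\mu_k^\Q$, with $f,f'\le C$. The triangle inequality and the contraction of Hellinger distance under measurable maps give
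\[
\|f-f'\|_{L^2(\mu_k)}\lesssim\|\sqrt f-\sqrt{f'}\|_{L^2(\mu_k)}\lesssim\hel(f\mu_k,f'\mu_k^\Q)+\hel(\mu_k,\mu_k^\Q)\lesssim\hel(\P,\Q).
\]
With $H=H_k^*$, the choices $g=D_{k-1}$ and $g=D_{k-1}\alpha_{k-1}^\Q(H_{k-1})$ bound $r_k^\Q-r_k$ and $\rho_k$. Part (ii) and induction then bound $\alpha_k^\Q-\alpha_k$. With $H=H_k$, the choice $g=D_k\{1+\theta_{k+1}^\Q(H_{k+1}^*)\}$ bounds $\theta_k^\Q-S_k\theta_{k+1}^\Q$. Backward induction in
\[
\theta_k^\Q-\theta_k=(\theta_k^\Q-S_k\theta_{k+1}^\Q)+S_k(\theta_{k+1}^\Q-\theta_{k+1})
\]
completes the proof.
\end{proof}

The next lemma is a standard form of the minimax theorem.

\begin{lemma}\label{lem:dual}
For each $\P\in\mathcal P$, let $t_\P$ be a function of the sample with $|t_\P|\le C$, and let $\beta(\P)$ be a real number. Put $\ell_\P(\hat t)=\E_\P|\hat t-t_\P|-\beta(\P)$. Suppose that for every finitely supported prior $\pi$ there is an estimator with $|\hat t|\le C$ and $\sum_\P\pi(\P)\ell_\P(\hat t)\le0$. Then some estimator has $\ell_\P(\hat t)\le0$ for all $\P\in\mathcal P$.
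\end{lemma}

\begin{proof}
The functions bounded by $C$ form a convex, weakly compact subset $\mathcal T$ of $L^2(\lambda^n)$. On $\mathcal T$, each $\ell_\P$ is convex, and it is norm continuous because $\P^n\ll\lambda^n$. Hence it is weakly lower semicontinuous. For $\P_1,\dots,\P_N\in\mathcal P$, it follows that
\[
\{v\in\mathbb R^N:\text{ some }\hat t\in\mathcal T\text{ has }\ell_{\P_s}(\hat t)\le v_s\text{ for all }s\}
\]
is closed and convex. It is also closed under increasing coordinates. If it did not contain $0$, strict separation would give a prior that contradicts the hypothesis. So the weakly closed sets $\{\hat t\in\mathcal T:\ell_\P(\hat t)\le0\}$ have the finite intersection property, and hence a common point.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By Lemma~\ref{lem:dual}, it is enough to prove each inequality on average over an arbitrary finitely supported prior, with an estimator that may depend on the prior. Draw $\P$ from the prior and then the sample from $\P$, and let $\EE$ denote the joint expectation. We may truncate all library functions to $[-B^K,B^K]$, since this does not increase the approximation errors.

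\paragraph{Step 1: a chain of forecasters.}
Let $L=\lfloor\log_2n\rfloor$ and $\tau_l=(2^l/n)^{1/2}$. For $0\le l\le L$, let $a_{k,l}$ be $a_k(2^l)\vee n^{-1}$ rounded up to an integer power of two, and define $b_{k,l}$ likewise. Put $a_{k,L+1}=b_{k,L+1}=0$. These numbers are non-increasing in $l$.

Define labels $F_l$, which are functions of $\P$, as follows. The label $F_{-1}$ is constant. For $0\le l\le L$, $F_l$ consists of the entire array of rounded errors, together with a best approximation to each of the $2K$ nuisance functions at each library index $m=1,2,4,\dots,2^l$. Finally, $F_{L+1}=\P$. Each label determines the preceding ones. Put
\[
\Q_{t,l}=\EE(\P\mid F_l,X_1,\dots,X_{t-1}),\qquad \hat\psi_l=\frac1n\sum_{t=1}^n\bar\varphi(X_t;\eta^{\Q_{t,l}}).
\]
Thus $\Q_{t,l}$ is the conditional distribution of $X_t$ given $F_l$ and the past. It belongs to $\mathcal P$ by convexity. Since the prior is finitely supported, $\Q_{t,l+1}\ll\Q_{t,l}$ almost surely. Our estimator is $\hat\psi_{-1}$, and $\hat\psi_{L+1}=\P_n\bar\varphi(\cdot\,;\eta)$.

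\paragraph{Step 2: one link of the chain.}
From now on $\EE$ also averages over an independent $t$, uniform on $\{1,\dots,n\}$. Let $\mathcal F_l=\sigma(t,F_l,X_1,\dots,X_{t-1})$ and $\Q_l=\Q_{t,l}$. A superscript $l$ denotes evaluation at $\Q_l$, and $\rho_k^l$ is the function of Lemma~\ref{lem:vm} for the pair $(\Q_{l+1},\Q_l)$. For an $\mathcal F_{L+1}$-measurable random function $f$ on the range of $H_k$, put
\[
\|f\|_p^p=\EE\int|f|^p\,d\mu_k,
\]
and let $\langle\cdot,\cdot\rangle$ be the inner product for $p=2$. If $f$ is $\mathcal F_l$-measurable, $\mu_k$ may be replaced here by $\mu_k^l$. The operator bounds for $S_k$ and $T_k$ hold in these norms.

Given $F_{l+1}$ and the past, $X_t$ has distribution $\Q_{t,l+1}$. The conditional mean of the $t$-th summand of $n(\hat\psi_l-\hat\psi_{l+1})$ is therefore the remainder in Lemma~\ref{lem:vm}(i). The centered summands are martingale differences. Since all nuisance functions are bounded, orthogonality and Assumption~\ref{ass:overlap} give
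\begin{equation}\label{eq:link}
\EE|\hat\psi_l-\hat\psi_{l+1}|\le\sum_{k=1}^K\|\rho_k^l(\theta_k^{l+1}-\theta_k^l)\|_1+\frac{Cd_l}{\sqrt n},
\end{equation}
where $d_l=\sum_k(\|\alpha_k^{l+1}-\alpha_k^l\|_2+\|\theta_k^{l+1}-\theta_k^l\|_2)$. By the chain rule for mutual information,
\begin{equation}\label{eq:info}
\EE\,\hel^2(\Q_{l+1},\Q_l)\le\EE\,\mathrm{KL}(\Q_{l+1}\,\|\,\Q_l)=\frac1n\,I(F_{l+1};X_1,\dots,X_n\mid F_l).
\end{equation}

The label $F_0$ takes at most $\exp(C\log^2n)$ values. By \eqref{eq:info} and Lemma~\ref{lem:vm}(iii), $d_{-1}\lesssim\log n/\sqrt n$, and the link $l=-1$ contributes $\lesssim(\log n)^2/n$.

For the other links we condition on $F_0$, so that the rounded errors are constants. For $0\le l<L$, the label $F_{l+1}$ takes at most $2^{2K2^{l+1}}$ values given $F_l$. For $l=L$ we have $\tau_L^2\ge1/2$. In both cases $\EE\,\hel^2(\Q_{l+1},\Q_l)\lesssim\tau_l^2$, and so
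\begin{equation}\label{eq:tau}
d_l+\|\rho_k^l\|_2+\|r_k^{l+1}-r_k^l\|_2\lesssim\tau_l,\qquad 0\le l\le L.
\end{equation}
Define
\[
R=\max_{(i,j)\in\mathcal E}\ \max_{0\le l\le L}(a_{i,l}\wedge\tau_l)(b_{j,l}\wedge\tau_l),
\]
and note that $R\le4\{R_n(a,b)+n^{-1}\}$.

\paragraph{Step 3: posterior projections.}
Let $\Pi_lf$ be the $\mathcal F_l$-measurable function defined by
\[
(\Pi_lf)\,\mu_k^l=\EE(f\mu_k\mid\mathcal F_l).
\]
This is the conditional expectation of $f(H_k)$ given $(\mathcal F_l,H_k)$ on the event $D_k=1$, with $H_k$ and $D_k$ evaluated at $X_t$. Hence the $\Pi_l$ are nested orthogonal projections, they contract $\|\cdot\|_1$, and $\Pi_{L+1}$ is the identity. The library approximations are $\mathcal F_l$-measurable, so
\begin{equation}\label{eq:proj}
\|\alpha_k-\Pi_l\alpha_k\|_2\le a_{k,l},\qquad\|\theta_k-\Pi_l\theta_k\|_2\le b_{k,l}.
\end{equation}

For fixed $f$, the measures $r_k\mu_k$, $(T_kf)\mu_k$ and $(S_kf)\mu_k$ are linear in $\P$. Therefore
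\begin{equation}\label{eq:ident}
r_k^l=\Pi_lr_k,\qquad\alpha_k^l=\Pi_lT_k\alpha_{k-1}^l,\qquad\theta_k^l=\Pi_lS_k\theta_{k+1}^l.
\end{equation}
In particular, $\alpha_k^l-\alpha_k=(\Pi_l\alpha_k-\alpha_k)+\Pi_lT_k(\alpha_{k-1}^l-\alpha_{k-1})$, and similarly for $\theta_k$. Induction gives
\begin{equation}\label{eq:crude}
\|\alpha_k^l-\alpha_k\|_2\lesssim\max_{i\le k}a_{i,l},\qquad\|\theta_k^l-\theta_k\|_2\lesssim\max_{j\ge k}b_{j,l}.
\end{equation}
Together with \eqref{eq:tau}, this yields
\begin{equation}\label{eq:first}
\sum_{l=0}^Ld_l\lesssim\varepsilon_n(a,b)+L/n.
\end{equation}

If stage $k$ retains, then $r_k=\alpha_k/(\alpha_{k-1}\circ\varpi_k)$. Compare this with the $\mathcal F_l$-measurable function $\Pi_l\alpha_k/\{(\Pi_l\alpha_{k-1})\circ\varpi_k\}$. Both denominators are at least $B^{-K}$, so \eqref{eq:retain} and \eqref{eq:proj} give
\begin{equation}\label{eq:ratio}
\|r_k-r_k^l\|_2=\|r_k-\Pi_lr_k\|_2\lesssim a_{k-1,l}+a_{k,l},
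\end{equation}
with $a_{0,l}=0$. Put
\[
u_{k,l}=\tau_l\wedge\max\{a_{i,l}:(i,k)\in\mathcal E\}.
\]
Apply Lemma~\ref{lem:vm}(ii), using \eqref{eq:ratio} at a retaining stage and \eqref{eq:crude} at a forgetting stage, and combine the result with \eqref{eq:tau}. We obtain
\begin{equation}\label{eq:u}
\|\rho_k^l\|_2\lesssim u_{k,l}\ \text{ for all }k,\qquad\|r_k^{l+1}-r_k^l\|_2\lesssim u_{k,l}\ \text{ if stage }k\text{ retains}.
\end{equation}

\paragraph{Step 4: regressions under a mixture.}
The bound for $\theta_k^l$ in \eqref{eq:crude} involves all later stages, which is too weak for the remainder in \eqref{eq:link}. We show that later retaining stages matter only at second order. Let
\[
g_k^l=\theta_k^l-\Pi_l\theta_k,\qquad c_{k,l}=\max\{b_{j,l}:j>k,\ \text{stage }j\text{ forgets}\},
\]
with $\max\emptyset=0$. If $(i,k)\in\mathcal E$ and a stage $j>k$ forgets, then $(i,j)\in\mathcal E$. Hence, for $l\le L$,
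\begin{equation}\label{eq:edges}
u_{k,l}(b_{k,l}\wedge\tau_l)\le R,\qquad u_{k,l}(c_{k,l}\wedge\tau_l)\le R.
\end{equation}
Let $\Lambda_k=\{l\in\{0,\dots,L+1\}:c_{k,l}\le\tau_l\}$. If $l\in\Lambda_k$, then every larger level is in $\Lambda_k$. Also $\Lambda_k\subseteq\Lambda_{k+1}$. We prove two claims by backward induction on $k$.

\begin{enumerate}
\item[(A$_k$)] For $l\in\Lambda_k$, we can write $g_k^l=g'+g''$ with $\|g'\|_2\lesssim c_{k,l}$ and $\|g''\|_1\lesssim L^{K-k}R$.
\item[(B$_k$)] For $l\in\Lambda_k$ with $l\le L$, and any $w$ with $|w|\lesssim1$ and $\|w\|_2\lesssim u_{k,l}$, both
\[
\|w(\theta_k^{l+1}-\theta_k^l)\|_1\qquad\text{and}\qquad\|w(\Pi_{l+1}-\Pi_l)\theta_k\|_1
\]
are $\lesssim L^{K-k}R$.
\end{enumerate}

\emph{Claim (A$_K$)} holds because $g_K^l=0$ by \eqref{eq:ident}.

\emph{Claim (A$_k$) implies (B$_k$).} The first quantity in (B$_k$) is $\lesssim u_{k,l}\tau_l$ by \eqref{eq:tau}. The second is $\lesssim u_{k,l}b_{k,l}$ by \eqref{eq:proj}. So the smaller of the two is $\lesssim R$ by \eqref{eq:edges}. They differ by at most
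\[
\|w(g_k^{l+1}-g_k^l)\|_1\lesssim u_{k,l}c_{k,l}+L^{K-k}R\lesssim L^{K-k}R,
\]
where we used (A$_k$) at levels $l$ and $l+1$, and then \eqref{eq:edges} with $c_{k,l}\le\tau_l$.

\emph{Claims (A$_{k+1}$) and (B$_{k+1}$) imply (A$_k$).} Fix $l\in\Lambda_k$ and put $v=\theta_{k+1}-\Pi_l\theta_{k+1}$. By \eqref{eq:ident},
\[
g_k^l=\Pi_lS_kg_{k+1}^l-\Pi_lS_kv.
\]
The first term has the required decomposition by (A$_{k+1}$), because $\Pi_lS_k$ is bounded in both norms and $c_{k+1,l}\le c_{k,l}$. If stage $k+1$ forgets, then $\|\Pi_lS_kv\|_2\lesssim b_{k+1,l}\le c_{k,l}$, and we are done.

Suppose that stage $k+1$ retains. Let $f$ be the sign of $\Pi_lS_kv$, which is $\mathcal F_l$-measurable, and let $\tilde f=f\circ\varpi_{k+1}$. Since $f(H_k)=\tilde f(H_{k+1}^*)$,
\[
\|\Pi_lS_kv\|_1=\langle f,S_kv\rangle=\langle\tilde fr_{k+1},v\rangle
=\sum_{s=l}^L\big\langle\tilde f(r_{k+1}^{s+1}-r_{k+1}^s),\,(\Pi_{s+1}-\Pi_s)\theta_{k+1}\big\rangle.
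\]
The last equality uses $r_{k+1}^s=\Pi_sr_{k+1}$, the orthogonality of the increments $\Pi_{s+1}-\Pi_s$, and the fact that multiplication by $\tilde f$ commutes with $\Pi_s$ for $s\ge l$. By \eqref{eq:u} and (B$_{k+1}$), each summand is $\lesssim L^{K-k-1}R$. There are at most $L+1$ summands, which proves (A$_k$).

\paragraph{Step 5: summing the links.}
If $l\in\Lambda_k$, then \eqref{eq:u} and (B$_k$) give $\|\rho_k^l(\theta_k^{l+1}-\theta_k^l)\|_1\lesssim L^{K-1}R$. Otherwise $\tau_l<c_{k,l}$, and the same quantity is $\lesssim u_{k,l}\tau_l\le R$ by \eqref{eq:tau}, \eqref{eq:u} and \eqref{eq:edges}. Sum \eqref{eq:link} over $0\le l\le L$, use \eqref{eq:first}, average over $F_0$, and add the link $l=-1$. This gives the first inequality of the theorem on average over the prior.

For the second inequality, take $\hat v=n^{-1}\sum_t\bar\varphi^2(X_t;\eta^{\Q_{t,-1}})$. Since $\bar\varphi$ is bounded,
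\[
\EE|\hat v-\P_n\bar\varphi^2(\cdot\,;\eta)|\lesssim d_{-1}+\EE\sum_{l=0}^Ld_l\lesssim\frac{\log n}{\sqrt n}+\EE\,\varepsilon_n(a,b).
\]
Lemma~\ref{lem:dual}, applied to each inequality, yields the two estimators. The final assertion follows from $\E|\P_n\bar\varphi(\cdot\,;\eta)-\psi(\P)|\lesssim n^{-1/2}$ and $\varepsilon_n\le4$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first construct, for each edge, a mixture in which only the two endpoints vary and which changes the functional.

\begin{lemma}\label{lem:mix}
Fix a design of Theorem~\ref{thm:lower} and an edge $(i,j)\in\mathcal E$, and take $W$ constant. Let $U=(\xi,\zeta)$ be uniform on $\{-1/2,1/2\}\times\{0,1\}$. For all $x,y\in[0,1/4]$ there are distributions $\G_U$ on a finite set, satisfying Assumption~\ref{ass:overlap} with a constant $B_0$ that depends only on $K$, such that:
\begin{enumerate}[(i)]
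\item the nuisance functions of $\G_U$ other than $\alpha_i$ and $\theta_j$ do not depend on $U$;
\item $\alpha_i$ is within $Cx$ of a fixed constant, and $|\theta_j|\le2y$;
\item $\EE\,\psi(\G_U)=0$, while the mixture $\bar\G=\EE\,\G_U$ has $\psi(\bar\G)\ge cxy$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Chains and weights.} Given $U$, generate a chain $M_1,\dots,M_{K-1},M_K=Y$ by drawing $M_k$ from a kernel $q_k(\cdot\mid H_k)$ and forming $H_{k+1}$ as the design forms $H_{k+1}^*$. In the randomized design, $(M_1,M_2,M_3)$ stands for $(Z,M,Z^\pi)$, and we always take $q_3=q_1$. Let $\nu_k$ be the distribution of $H_k$ given $U$. In this proof, $\EE$ refers to $U$ and the chain. We say that $\G_U$ \emph{realizes} the chain with weights $\omega_k$ if
\[
\G_U(D_k=1,H_k=h,M_k=v)=\omega_k(h)\nu_k(h)q_k(v\mid h)\quad\text{for all }k.
\]
In that case
\[
\alpha_k=1/\omega_k,\qquad\theta_k=\EE(Y\mid H_k,U),
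\]
and overlap holds if the weights are bounded away from zero. The regressions of $\bar\G$ satisfy
\begin{equation}\label{eq:bar}
\bar\theta_k(H_k)=\frac{\EE\{\omega_k(H_k)\bar\theta_{k+1}(H_{k+1})\mid H_k\}}{\EE\{\omega_k(H_k)\mid H_k\}}.
\end{equation}

A \emph{sign} is a $\{-1,1\}$-valued variable. We specify a sign by its conditional mean given $U$ and the past, and signs drawn at the same step are conditionally independent. Each $M_k$ with $k<K$ contains a sign $V_k$, of mean zero unless stated otherwise. Put $\sigma=V_{i-1}$ if $i\ge2$ and $\sigma=1$ if $i=1$, except that $\sigma=V_2V_3$ for $i=4$ in the randomized design. We choose weights such that $\omega_i$ is a constant multiple of $1+x\sigma\xi$ and no other weight depends on $U$. This gives the statements about the representers in (i) and (ii).

\emph{Longitudinal and multi-sample designs.} Take $\omega_i=3^{-i}(1+x\sigma\xi)$ and $\omega_k=3^{-k}$ for $k\ne i$. These weights decrease in $k$ and sum to less than one. In the longitudinal design, treat at time $k$ with probability $\omega_k/\omega_{k-1}$, where $\omega_0=1$. In the multi-sample design, use the defining display for arm $k$ and put the remaining mass on $A=0$.

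\emph{Natural design.} Put $\omega_0=1-\omega_1$, and suppose that
\begin{equation}\label{eq:natcon}
\EE(\omega_{k+1}\mid H_k,U)=\omega_{k-1},\qquad 1\le k<K.
\end{equation}
Let $\G_U(A=e_1)=\omega_1$. For $k<K$, draw $M_k$ from $q_k$ in arm $e_k$ and from $q_k\omega_{k+1}/\omega_{k-1}$ in the other arm. Draw $Y$ from $q_K$. By induction, the mass functions of $H_k$ in arm $e_k$ and in the other arm are $\omega_k\nu_k$ and $\omega_{k-1}\nu_k$, so $\G_U$ realizes the chain. Condition \eqref{eq:natcon} holds for the following choices.
\begin{itemize}
\item Set $2\omega_i=1+x\sigma\xi$.
\item If $i+2\le K$, give $V_{i+1}$ mean $\xi$ and set $2\omega_{i+2}=2\omega_{i+4}=\dots=1+x\sigma V_{i+1}$.
\item If $i=1<K$, give $V_1$ mean $\xi$ and set $2\omega_2=2\omega_4=\dots=1-xV_1$.
\item Set the remaining weights $\omega_k$, $k\ge1$, to $1/2$.
\end{itemize}

\emph{Randomized design.} Here $(e_1,\dots,e_4)=(0,1,0,0)$. Let
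\[
\G_U(A=1,z,m)=\omega_2(z)q_1(z)q_2(m\mid z),\qquad\G_U(A=0,z,m)=\omega_4(z,m)q_1(z)\nu_3(m).
\]
Draw $Y$ from $q_4(\cdot\mid Z,M)$, and draw $Z^\pi$ independently from the distribution of $Z$ given $A$. This realizes the chain provided that
\[
\sum_m\omega_4(z,m)\nu_3(m)=\omega_1=1-\sum_z\omega_2(z)q_1(z),\qquad\sum_z\omega_4(z,m)q_1(z)=\omega_3(m).
\]
These identities hold in each row of the following table.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$i$ & signs with mean $\xi$ & $2\omega_1$ & $2\omega_2$ & $2\omega_3$ & $2\omega_4$\\
\midrule
1 & $V_1,V_2,V_3$ & $1+x\xi$ & $1-xV_1$ & $1+xV_2$ & $1+xV_2$\\
2 & none & $1$ & $1+x\sigma\xi$ & $1$ & $1$\\
3 & $V_1,V_3$ & $1$ & $1$ & $1+x\sigma\xi$ & $1+xV_2V_3$\\
4 & none & $1$ & $1$ & $1$ & $1+x\sigma\xi$\\
\bottomrule
\end{tabular}
\end{center}

In all designs, these choices remain valid when further coordinates are appended to the $M_k$. We now use such coordinates to define the outcome, which is a sign.

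\emph{Edges with $j\in\{i,i+1\}$.} For $k\in\{i,j\}$ with $k<K$, append to $M_k$ a sign $J_k$ of mean $\xi$. Put $J_K=\xi$. In the randomized design, a coordinate appended to $M_1$ or $M_3$ is appended to both, so that $q_3=q_1$. Let each $M_k$, $k<K$, carry a copy of $H_k$ in the multi-sample design, and let $M_2$ carry a copy of $M_1$ in the randomized design when $i\le2$. Then, along the chain, $H_{k+1}$ determines $H_k$ for $i\le k<K$. Give $Y$ the mean
\[
y\sigma J_i\quad\text{if }j=i,\qquad\qquad y\sigma(J_i-J_j)\quad\text{if }j=i+1.
\]
For $j<k\le K$, both $\theta_k$ and $\bar\theta_k$ equal this expression, which does not involve $U$.

If $j=i$, then $\theta_i=y\sigma\xi$. All earlier regressions vanish, because $\EE(\sigma\mid H_{i-1},U)=0$ when $i\ge2$. In this case $H_i$ is independent of $U$, so \eqref{eq:bar} gives
\[
\bar\theta_i=\EE\{(1+x\sigma\xi)y\sigma\xi\mid H_i\}=xy/4.
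\]

If $j=i+1$, then $\theta_j=y\sigma(J_i-\xi)$ and all earlier regressions vanish. With $\hat\xi=\EE(\xi\mid H_j)$, we have $\bar\theta_j=y\sigma(J_i-\hat\xi)$. Since $H_j$ determines $H_i$,
\[
\EE(J_i-\hat\xi\mid H_i)=0,\qquad\EE\{\xi(J_i-\hat\xi)\mid H_i\}=\EE\{\var(\xi\mid H_j)\mid H_i\}.
\]
Now $H_j$ depends on $\xi$ only through a bounded number of conditionally independent signs of mean $\xi$, so $\var(\xi\mid H_j)\ge c$. By \eqref{eq:bar}, $\bar\theta_i\ge cxy$.

In both cases $\EE\,\psi(\G_U)=0$, and $\psi(\bar\G)$ is an average of values of $\bar\theta_i$. This proves the lemma for these edges.

\emph{Edges with $j\ge i+2$ in the multi-sample design.} Here $H_j=M_{j-1}$. We use two subpopulations, each of which breaks a different link of a pathway, as in the examples of \citet{miles2023}. Drop the $V_k$ and take $\sigma=1$, for which the weights above are still valid. Let $M_k$ be constant for $k<i$. Let $M_i$, $M_{j-1}$ and $M_j$ be signs with means
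\[
\xi,\qquad\zeta M_{j-2}/2,\qquad y(1-\zeta)M_{j-1},
\]
and let $M_k=M_{k-1}$ for every other $k>i$. Then $\theta_k=M_{k-1}$ for $k>j$, and $\theta_j=y(1-\zeta)M_{j-1}$. All earlier regressions vanish, because $\zeta(1-\zeta)=0$. The variable $\zeta$ is independent of $H_j$, and also of $H_{j-1}$. So \eqref{eq:bar} gives, in turn,
\[
\bar\theta_j=\frac{yM_{j-1}}2,\qquad\bar\theta_{j-1}=\frac{yM_{j-2}}8,\qquad\bar\theta_{i+1}=\frac{yM_i}8,\qquad\bar\theta_i=\frac y8\,\EE\{(1+x\xi)\xi\}=\frac{xy}{32}.
\]

\emph{The edge $(1,3)$ in the randomized design.} Use the first row of the table. Append to $M_1$ signs $J_1$ and $J_1'$ with means $\xi$ and $(1-\zeta)/2$, and let $J_3,J_3'$ be the corresponding coordinates of $M_3$. Let $M_2=(V_2,J_2)$, where $J_2$ has mean $\zeta J_1/2$. Give $Y$ the mean $yJ_2J_3'$. Then $\theta_4$ does not depend on $U$, $\theta_3=y(1-\zeta)J_2/2$, and $\theta_2=\theta_1=0$.

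Given $\zeta$, the pair $(V_2,J_2)$ has mass function $(1+\zeta V_2J_2/8)/4$. Hence
\[
\bar\theta_3=\frac{yJ_2}{2(2+V_2J_2/8)}=\frac{4y}{255}(16J_2-V_2),
\]
which has mean zero. Let $\hat\xi=\EE(\xi\mid M_1)=\EE(\xi\mid V_1,J_1)$. Then $\EE(\hat\xi J_2)=\EE(\xi J_1)/4=1/16$ and $\EE(\hat\xi V_2)=\EE(\hat\xi^2)\le1/4$. Two more applications of \eqref{eq:bar} give
\[
\psi(\bar\G)=\EE\{(1+x\xi)\,\EE(\bar\theta_3\mid M_1)\}=x\,\EE(\hat\xi\,\bar\theta_3)\ge xy/85.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It is enough to obtain the two terms separately and then use the larger one. For the term $n^{-1/2}$, let $Y$ be a sign independent of all other variables, with mean $0$ or $1/(2\sqrt n)$. Libraries with two elements contain all the nuisance functions of both distributions, and Le Cam's two-point bound applies.

For the other term, let $(i,j)$ and $m$ attain the maximum in $R_n(\bar a,\bar b)$. For a small constant $c_1\le1/5$, put
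\[
\tau=\sqrt{m/n},\quad u=\bar a_i(m)\wedge\tau,\quad v=\bar b_j(m)\wedge\tau,\qquad p=c_1\tau^2,\quad x=c_1u/\tau,\quad y=c_1v/\tau.
\]
Let $W$ be uniform on $[0,1]$. As functions of $W$, construct independent variables $W_0,U_1,U_2,\dots$, where $W_0$ is Bernoulli$(p)$ and each $U_s$ is a copy of $U$. Under $\P_{(0)}$, the variables other than $W$ have distribution $\bar\G$, independently of $W$. Under $\P_{(s)}$, for $1\le s\le N=2^m$, their distribution given $W$ is $\G_{U_s}$ if $W_0=1$ and $\bar\G$ otherwise. Every $H_k$ and $H_k^*$ contains $W$, so overlap holds and the nuisance functions can be computed conditionally on $W$. By Lemma~\ref{lem:mix}(iii),
\begin{equation}\label{eq:gap}
\psi(\P_{(0)})-\psi(\P_{(s)})=p\,\psi(\bar\G)\ge c\,c_1^3\,uv=c\,c_1^3R_n(\bar a,\bar b).
\end{equation}

\emph{Libraries.} Each nuisance function other than $\alpha_i$ and $\theta_j$ takes at most two values over this family, and we put both in its library at every index.

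At indices $m'\le m$, the library for $\alpha_i$ contains two functions. One is its value under $\P_{(0)}$. The other agrees with this value when $W_0=0$ and equals the constant of Lemma~\ref{lem:mix}(ii) when $W_0=1$. The approximation error is at most $Cx\sqrt p=Cc_1^{3/2}u$, which is at most $\bar a_i(m')$ if $c_1$ is small enough. At indices $m'>m$ we add the values of $\alpha_i$ under all the $\P_{(s)}$. The error is then zero, and the size is at most $N+2\le2^{m'}$. The library for $\theta_j$ is built in the same way, with the constant $0$. This proves (i).

\emph{Indistinguishability.} Let $\ell_s=d\P_{(s)}/d\P_{(0)}$. Under $\P_{(0)}$, given $W_0$ and the variables other than $W$, the $\ell_s$ are independent with mean one. So $\E_{\P_{(0)}}(\ell_s\ell_{s'})=1$ for $s\ne s'$. Since $d\G_U/d\bar\G\le4$, we also have $\E_{\P_{(0)}}(\ell_s^2)\le1+3p$. Therefore
\[
\chi^2\Big(\frac1N\sum_{s=1}^N\P_{(s)}^n\,\Big\|\,\P_{(0)}^n\Big)\le\frac{(1+3p)^n-1}N\le\frac{e^{3c_1m}}{2^m}\le1.
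\]
The total variation distance is thus at most $1/2$. All the $\P_{(s)}$ with $s\ge1$ share one value of $\psi$. By Le Cam's bound, the maximum risk of any estimator is at least one quarter of the gap in \eqref{eq:gap}.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:robust} and~\ref{cor:eff}}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
In part (i), every edge has an endpoint with exponent $s$. Hence
\begin{equation}\label{eq:cover}
R_n(a,b)\le\max_m\min\{m/n,\ C_0m^{1/2-s}n^{-1/2}\}=O\big(n^{-2s/(1+2s)}\big).
\end{equation}
Since $2s/(1+2s)>1/2$, the claim follows from Theorem~\ref{thm:upper}.

In part (ii), choose an edge with neither endpoint in $\mathcal C$. Use the construction of Appendix~\ref{app:lower} with $m=n$ and $p=x=y=c_1$. The distributions $\P_{(0)},\P_{(1)},\dots$ do not depend on $n$, and only the number of them that we use does. Each member of $\mathcal C$ takes at most two values over this family, and the gap in \eqref{eq:gap} is a positive constant.
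\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
For part (i), fix $\delta\in(0,1)$. The terms of $\varepsilon_n$ with $m\le\delta n$ sum to at most $4\sqrt\delta$. There are at most $1+\log_2(1/\delta)$ other terms, and they tend to zero. Thus $\varepsilon_n\to0$. Theorem~\ref{thm:upper} and \eqref{eq:cover} give the expansion of $\hat\psi$ and the consistency of $\hat v$ for $\E\bar\varphi^2(X;\eta)$. The central limit theorem gives the rest.

For part (ii), consider $(m^{-s}\wedge\sqrt{m/n})(m^{-t}\wedge\sqrt{m/n})$ with $s\le t$. It increases up to $m=n^{1/(1+2t)}$, equals $m^{1/2-t}n^{-1/2}$ from there up to $m=n^{1/(1+2s)}$, and decreases afterwards. Its values at these two points are $n^{-2t/(1+2t)}$ and $n^{-(s+t)/(1+2s)}$. Including $C_0$ and restricting $m$ to integers changes the maximum by a constant factor. So $R_n$ is of order $n^{-\gamma}$, and the two theorems apply.
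\end{proof}

\section{Proof of Proposition~\ref{prop:sdr}}

Repeat Appendix~\ref{app:upper} with labels that record approximations to $r_k$ in place of $\alpha_k$. The libraries for the representers were used only in \eqref{eq:ratio} and in the first bound of \eqref{eq:crude}. Since $r_k^l=\Pi_lr_k$, inequality \eqref{eq:ratio} becomes $\|r_k-r_k^l\|_2\le a_{k,l}$. The first bound of \eqref{eq:crude} then follows by induction from $\alpha_k^l=r_k^l\cdot(\alpha_{k-1}^l\circ\varpi_k)$ and \eqref{eq:retain}. Therefore \eqref{eq:u} holds with $u_{k,l}=\tau_l\wedge a_{k,l}$. No stage forgets, so $c_{k,l}=0$, and \eqref{eq:edges} holds with $\mathcal E=\{(k,k):1\le k\le K\}$. Steps 4 and 5 are unchanged. The final assertion follows from \eqref{eq:cover}.\qed

\end{document}
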